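# Approximate Robustness and Ignorability of Coarsening Procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger showed that a procedure whose output stays coarsened at random (*car*) under all admissible changes of its parameters can only generate data that are coarsened completely at random (*ccar*). We prove a sharp quantitative form of this theorem, in which the changes are small and *car* need only be preserved approximately. Suppose that each random input of a procedure may be contaminated at level $\delta$. For every mechanism that is *car* but not *ccar*, the least worst-case violation of *car* attainable with $k$ random draws is exactly $\delta^k$. A procedure with violation at most $\epsilon$ and $T$ expected draws generates a mechanism within total variation distance $T\log((2-\delta)/\delta^2)/\log(1/(2\epsilon))$ of *ccar*, whatever the number of states. The coefficient in this bound is optimal up to an additive $\log 2$. Finally, when the draws are made without knowledge of the true state, we determine the optimal expected number of draws for every *car* mechanism, up to an additive term independent of $\epsilon$.

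## 1. Introduction

An incomplete observation of a random state $X$ is a set $U$ known to contain $X$. The simplest way to use it is to condition on $X\in U$. This is correct exactly when the observations are *coarsened at random* (*car*) (Heitjan & Rubin, 1991; Gill, van der Laan, & Robins, 1997; Grünwald & Halpern, 2003). In practice the *car* assumption has to be defended by an account of how the observations arise, so one would like to know which procedures produce *car* data.

One such procedure chooses a partition of the state space independently of $X$ and reports the block containing $X$. Its output is *coarsened completely at random* (*ccar*). Gill et al. (1997) gave a *car* mechanism that does not arise in this way, and Grünwald and Halpern (2003) found a procedure that generates all *car* mechanisms, provided its parameters satisfy certain equations. The main theorem of Jaeger (2005) shows that such tuning cannot be avoided: a procedure that remains *car* under all null-set preserving changes of its independent random inputs generates *ccar* data.

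Gill and Grünwald (2008) (henceforth *GG*) responded that every *car* mechanism is a finite mixture of rational ones, and can therefore be generated with the help of an exactly uniform die. Their procedure can lose the *car* property when the die is biased. For missing data, Mathur, Zhang, Seaman, Bhattacharya, and Shpitser (2026) have recently characterized missingness at random through causal graphs, under a faithfulness condition that excludes exact cancellations.

These results concern exact validity of the assumption. They do not say what follows if a procedure stays *nearly car* when its dice are *slightly* biased. We answer this question. In Section 2 we introduce a numerical measure of fragility. In Section 3 we show that every *car* mechanism has procedures of arbitrarily small fragility, so that an approximate version of Jaeger's theorem must involve a further quantity. This quantity is the number of random draws. Our main result, in Section 4, gives the trade-off between fragility, number of draws, and distance from *ccar*. It contains the substantial implication of Jaeger's theorem as the case of zero fragility.

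## 2. Fundamentals of Coarsening Procedures

Section 2.1 recalls the framework of Jaeger (2005). Section 2.2 introduces the quantities in which our results are stated.

### 2.1 *Car*, *Ccar* and Bernoulli Models

Let $X$ take values in a set $W$ with $n$ elements. As in Jaeger's proof, we take $W$ to be the support of $X$. The observation is a random set $Y$ with $X\in Y\subseteq W$. All the properties we consider depend only on the *mechanism*
$$K(x,U):=P(Y=U\mid X=x).$$
Thus a mechanism assigns to each $x$ a probability distribution on the sets containing $x$.

**Definition 2.1** *A mechanism $K$ is* car *if $K(x,U)=K(z,U)$ whenever $x,z\in U$. A* partition mechanism *reports the block containing $x$ in a fixed partition of $W$. A mechanism is* ccar *if it is a convex combination of partition mechanisms.*

These are the conditions called *d-car* and *d-ccar* by Jaeger (2005, Definition 2.8 and Theorem 2.14).

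**Example 2.2** *A prize is hidden behind one of three doors, and a host opens one of the two other doors, chosen by a fair coin. Then $K(x,U)=1/2$ for both two-element sets $U$ containing $x$. This standard example (Jaeger, 2005, Example 2.17) is* car. *It is not* ccar, *because three doors cannot be partitioned into pairs.*

**Definition 2.3** *A* Bernoulli model *consists of a finite or infinite sequence $\boldsymbol G=G_1,G_2,\ldots$ and a measurable function $f$. Each $G_i$ has a distribution $\mu_i$ on a finite set $\Gamma_i$, the variables $X,G_1,G_2,\ldots$ are independent, and $x\in f(x,\boldsymbol g)\subseteq W$ for all $x\in W$ and $\boldsymbol g\in\boldsymbol\Gamma:=\prod_i\Gamma_i$. The model* induces *the mechanism*
$$K_\mu(x,U):=\mu\{\boldsymbol g\mid f(x,\boldsymbol g)=U\},\qquad \mu:=\textstyle\bigotimes_i\mu_i .$$

We delete values of probability zero from the $\Gamma_i$. Call $\boldsymbol g$ *consistent* if $z\in f(x,\boldsymbol g)$ implies $f(z,\boldsymbol g)=f(x,\boldsymbol g)$ for all $x,z$. In that case the sets $f(x,\boldsymbol g)$ form a partition of $W$. A model is *honest* if $\boldsymbol G$ is almost surely consistent. It is *robust car* (*robust ccar*) if $K_{\tilde\mu}$ is *car* (*ccar*) for every product measure $\tilde\mu$ with the same null sets as $\mu$.

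**Theorem 2.4** (Jaeger, 2005, Theorem 4.17) *For a mechanism, being* ccar *is equivalent to each of the following: having a robust* car *Bernoulli model, having a robust* ccar *Bernoulli model, and having an honest Bernoulli model.*

### 2.2 Measuring Robustness

We measure the failure of *car* by the *defect*
$$\Delta(K):=\max\{|K(x,U)-K(z,U)|\;:\;U\subseteq W,\ x,z\in U\}.$$
This is a convex function with values in $[0,1]$. It controls the error of naive conditioning. Indeed, $P(Y=U)/P(X\in U)$ is an average of the numbers $K(z,U)$ with $z\in U$, so for $x\in U$ and $P(Y=U)>0$ Bayes' rule gives
$$P(Y=U)\,\bigl|P(X=x\mid Y=U)-P(X=x\mid X\in U)\bigr|\le P(X=x)\,\Delta(K).$$

For parameter changes we use the contamination neighborhoods of Huber (1964).

**Definition 2.5** *Let $0<\delta<1$. A* $\delta$-perturbation *of $\mu$ is a product measure $\tilde\mu$ with factors*
$$\tilde\mu_i=(1-\delta)\mu_i+\delta q_i,$$
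*where each $q_i$ is a distribution on $\Gamma_i$, and $q_i=\mu_i$ for all but finitely many $i$. The* fragility *of the model is*
$$\Phi(\delta):=\sup\{\Delta(K_{\tilde\mu})\mid \tilde\mu\text{ a $\delta$-perturbation of }\mu\}.$$

A $\delta$-perturbation moves finitely many parameters, each by at most $\delta$, and preserves null sets. Hence a robust *car* model has $\Phi(\delta)=0$ for all $\delta$.

Next we count random draws. A *cylinder* is a subset of $\boldsymbol\Gamma$ obtained by fixing finitely many coordinates.

**Definition 2.6** *An* implementation *of a Bernoulli model assigns to each $x\in W$ a decision tree, possibly infinite. Each inner node reads a variable $G_i$ not read before and branches on its value. On the cylinder of inputs leading to any one leaf, $f(x,\cdot)$ must be constant. Let $N_x(\boldsymbol g)\le\infty$ be the number of variables that the tree of $x$ reads on input $\boldsymbol g$. The* cost *of the implementation is*
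$$T:=\max_{x\in W}E[N_x].$$
*The implementation has* depth at most $k$ *if $N_x(\boldsymbol g)\le k$ for all $x,\boldsymbol g$. It is* blind *if all states use the same tree.*

A blind implementation completes its random draws before it consults the true state. A general implementation may use the state from the start.

Finally, we need two measures of the failure of *ccar*. We write $\|\cdot\|_{\rm TV}$ for total variation distance, normalized to be at most 1.

**Definition 2.7** *The* distance from ccar *of a mechanism $K$ is*
$$d(K):=\min_{L\ ccar}\ \max_{x\in W}\|K(x,\cdot)-L(x,\cdot)\|_{\rm TV}.$$
*Its* non-ccar weight *$\eta(K)$ is the least $t\in[0,1]$ such that $K=(1-t)L+tK'$ for a* ccar *mechanism $L$ and a mechanism $K'$.*

Both minima exist by compactness. We have $d(K)\le\eta(K)$, and each vanishes exactly when $K$ is *ccar*.

**Example 2.8** *(continued from Example 2.2) Every partition of the three doors puts some door in a block that is not a pair. Hence $\eta(K)=1$ and $d(K)\ge1/3$. The uniform mixture of the three partitions into a pair and a singleton shows that $d(K)=1/3$.*

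## 3. Nearly Robust Procedural Models

We now give two constructions, which will show that the bounds of Section 4 are sharp. The first combines the rational decomposition of *GG* with the classical device of adding independent random numbers to reduce bias (see, e.g., Chor et al., 1985).

**Example 3.1** *(Dice sum model)* Let $K$ be *car* and $k\ge1$. Write $K=(1-\eta)L+\eta K'$ with $\eta=\eta(K)$. If $\eta>0$, then $K'$ is *car*, because the *car* equations are linear. The *car* mechanisms form a polytope defined by constraints with integer coefficients, so its vertices are rational. Decomposing $L$ into partition mechanisms and $K'$ into vertices, we obtain a finite mixture
$$K=\sum_j\lambda_jK_j$$
of rational *car* mechanisms. Those $K_j$ that are not partition mechanisms have total weight at most $\eta$.

Let $M$ be a common denominator of all entries of the $K_j$. For each $j$ and $x$ choose a function $\varphi_j(x,\cdot)$ on $\mathbb Z_M$ that takes each value $U$ exactly $MK_j(x,U)$ times. Let $J,Z_1,\ldots,Z_k$ be independent, with $P(J=j)=\lambda_j$ and each $Z_i$ uniform on $\mathbb Z_M$. Put $G_1=(J,Z_1)$, $G_i=Z_i$ for $2\le i\le k$, and
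$$f(x,\boldsymbol G):=\varphi_J(x,Z_1+\cdots+Z_k).$$

**Proposition 3.2** *The dice sum model induces $K$ and satisfies $\Phi(\delta)\le\delta^k$ for all $\delta$. It has a blind implementation of depth at most $k$ and cost at most $1+\eta(K)(k-1)$.*

**Proof:** The sum of the $Z_i$ is uniform and independent of $J$, so the model induces $K$.

A $\delta$-perturbation is a mixture, over $S\subseteq\{1,\ldots,k\}$, of the product measures with factors $q_i$ for $i\in S$ and $\mu_i$ for $i\notin S$. If some $i$ lies outside $S$, then $Z_i$ is uniform and independent of $J$ and the other dice jointly. The sum is then again uniform and independent of $J$. The resulting mechanism is a mixture of the $K_j$, and has defect 0. The one remaining component has weight $\delta^k$ and defect at most 1. Convexity of $\Delta$ gives $\Phi(\delta)\le\delta^k$.

To implement the model, read $G_1$, stop if $K_J$ is a partition mechanism, and otherwise read the remaining $k-1$ variables. $\square$

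The second construction shows that on large state spaces an *expected* number of $k$ draws can give fragility close to $\delta^{2k}$, for mechanisms almost as far from *ccar* as possible.

**Example 3.3** *(Linked model)* Let $r,M\ge2$ and $k\ge8$. The state space consists of *main states* $1,\ldots,r$ and *links* $((s,a),(t,b))$, where $1\le s<t\le r$ and $a,b\in\mathbb Z_M^k$. Let $U_{s,a}$ consist of the main state $s$ and all links that have $(s,a)$ as one of their two entries.

The variables $\boldsymbol G$ are $rk$ independent uniform dice on $\mathbb Z_M$, arranged into vectors $A_1,\ldots,A_r\in\mathbb Z_M^k$. A main state $s$ reports $U_{s,A_s}$. With $a^+:=a+(1,\ldots,1)$, a link $z=((s,a),(t,b))$ reports
$$f(z,\boldsymbol G):=\begin{cases}U_{s,a}&\text{if }A_s=a,\\ U_{t,b}&\text{if }(A_s\ne a\text{ and }A_t=b)\text{ or }(A_s=a^+\text{ and }A_t=b^+),\\ \{z\}&\text{otherwise.}\end{cases}$$

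**Proposition 3.4** *The linked model induces a* car *mechanism $K$ with $d(K)\ge1-1/r$. It has an implementation of cost $k$, and $\Phi(\delta)\le2\theta^{2k}$, where $\theta:=\delta+(1-\delta)/M$.*

**Proof:** Only the sets $U_{t,b}$ can contribute to the defect. Let $\tilde\mu$ be a $\delta$-perturbation. The state $t$ and all links with first entry $(t,b)$ report $U_{t,b}$ with probability $\tilde\mu(A_t=b)$. A link $((s,a),(t,b))$ reports it with probability
$$\tilde\mu(A_t=b)-\tilde\mu(A_s=a,\,A_t=b)+\tilde\mu(A_s=a^+,\,A_t=b^+).$$
The last two probabilities lie in $[0,\theta^{2k}]$, which gives the bound on $\Phi$. They are equal when $\tilde\mu=\mu$, so $K$ is *car*.

The sets $U_{s,a}$ are distinct, and any two of them share a main state or a link. A partition therefore has at most one of them as a block. Thus $\sum_s\sum_aL(s,U_{s,a})\le1$ for every *ccar* mechanism $L$, and some $s$ has $\sum_aL(s,U_{s,a})\le1/r$. Since $\sum_aK(s,U_{s,a})=1$, we get $d(K)\ge1-1/r$.

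A main state reads $k$ dice. A link compares $A_s$ with $a$ and $a^+$, and $A_t$ with $b$ and $b^+$, ending each comparison at the first mismatch. Each comparison involves at most $\sum_{j\ge0}M^{-j}\le2$ dice on average, so a link reads at most $8\le k$ dice on average. $\square$

## 4. Fragility and *Ccar*

By Proposition 3.2, no positive bound on fragility by itself brings a *car* mechanism any closer to *ccar*. Our main result shows that it does so once the number of draws is taken into account.

**Theorem 4.1** *Let $K$ be a mechanism on $n$ states. In (b)–(d) let $\delta,\epsilon\in(0,1)$ and $\tau:=\log(1/\epsilon)/\log(1/\delta)$.*

**(a)** *$K$ is* ccar *iff it is induced by a Bernoulli model with*
$$\liminf_{\delta\to0}\ \Phi(\delta)/\delta^k=0\quad\text{for every }k\ge1.\tag{1}$$
*Every model satisfying (1) is honest.*

**(b)** *If $K$ is* car *but not* ccar*, and $k\ge1$, then the minimum of $\Phi(\delta)$ over all Bernoulli models that induce $K$ and have an implementation of depth at most $k$ is exactly $\delta^k$.*

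**(c)** *Let $K$ be induced by a Bernoulli model that has $\Phi(\delta)\le\epsilon$ and an implementation of cost $T$. If $\epsilon<1/2$, then*
$$d(K)\le\frac{T}{\log(1/(2\epsilon))}\,\log\frac{2-\delta}{\delta^2}.\tag{2}$$
*Moreover, for every $\gamma\in(0,1)$,*
$$d(K)\le\frac{T}{(1-\gamma)\tau}+n\sqrt{2\epsilon^\gamma}.\tag{3}$$

**(d)** *Let $K$ be* car*, and let $T^*$ be the infimum of the costs of blind implementations of Bernoulli models that induce $K$ and have $\Phi(\delta)\le\epsilon$. Then*
$$\eta(K)\Bigl(\tau-\frac{2\log n}{\log(1/\delta)}\Bigr)\le T^*\le\eta(K)\,\tau+1.\tag{4}$$

We prove the theorem in Appendix A, and discuss its parts here.

Robust *car* models satisfy (1). Part (a) therefore contains the implications from robustness to honesty and to *ccar* in Theorem 2.4. By (b), requiring (1) for only finitely many $k$ would not be enough.

Part (b) gives a criterion that involves a single perturbation size: a *car* procedure with at most $k$ draws and $\Phi(\delta)<\delta^k$ generates exactly *ccar* data. The threshold is the same for all *car* mechanisms that are not *ccar*, on all state spaces.

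Part (c) is the approximate version of Theorem 2.4. It does not assume that $K$ is exactly *car*, and (2) does not depend on the number of states.

Part (d) gives the non-*ccar* weight an operational meaning. For fixed $K$ and $\delta$ we have $T^*=\eta(K)\tau+O(1)$ as $\epsilon\to0$. In particular, $T^*$ stays bounded exactly when $K$ is *ccar*.

**Example 4.2** *(continued from Example 2.8) Suppose the host's coins may have any probability of heads between 0.45 and 0.55, which corresponds to $\delta=0.1$. If he selects the door by the parity of six tosses, the defect is at most $10^{-6}$. By (b), no procedure for this mechanism with at most six draws has smaller fragility, whatever dice it uses and however it adapts to the location of the prize.*

Parts (b) and (d) include matching bounds. The next proposition supplies them for (c).

**Proposition 4.3** *Fix $\delta\in(0,1)$.*

**(i)** *Inequality (2) becomes false, even for* car *mechanisms, if $\log((2-\delta)/\delta^2)$ is replaced by a constant $c<2\log(1/\delta)$.*

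**(ii)** *Inequality (3) becomes false, even for* car *mechanisms, if its right side is replaced by $cT/\tau+\rho(n,\epsilon)$, where $c<1$ and $\rho(n,\epsilon)\to0$ as $\epsilon\to0$ for each $n$.*

**Proof:** (i) Take the linked model and $\epsilon=2\theta^{2k}$. This is below $1/2$ for large $k$. By Proposition 3.4,
$$\frac{d(K)\log(1/(2\epsilon))}{T}\ge\Bigl(1-\frac1r\Bigr)\Bigl(2\log\frac1\theta-\frac{\log4}{k}\Bigr).$$
The right side tends to $2\log(1/\delta)$ as $r,M,k\to\infty$.

(ii) We may assume $c\ge0$. By Proposition 3.4 we can fix a *car* mechanism with $d(K)>c$. Its dice sum model with $k$ dice has $T\le k$ and $\Phi(\delta)\le\epsilon:=\delta^k$, so that $T/\tau\le1$. Letting $k\to\infty$ in the modified inequality would give $d(K)\le c$. $\square$

The best coefficient in (2) thus lies between $2\log(1/\delta)$ and $2\log(1/\delta)+\log(2-\delta)$. Comparison with (3) shows that the factor 2 is caused by state spaces that grow as $\epsilon$ decreases.

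## 5. Conclusion

Jaeger's theorem says that *car* without *ccar* is fragile, while *GG* show that an ideal die suffices to generate it. Our results describe what can be done with imperfect dice. Every *car* mechanism can be made as robust as desired, but outside *ccar* the number of draws must grow logarithmically with the required accuracy. A procedure that uses few draws and is nearly robust is close to *ccar*, regardless of the size of the state space. For such procedures, Jaeger's argument in favor of the *ccar* assumption does not depend on the idealization of exact robustness.

We have not determined the best coefficient in (2) within the interval given above. We also leave open the exact counterpart of (4) for implementations that are not blind. For these, (3) and Proposition 3.2 place the optimal cost between $(d(K)-o(1))\tau$ and $\eta(K)\tau+1$.

## Appendix A. Proof of Theorem 4.1

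Fix a Bernoulli model inducing $K$. Appending constant variables if necessary, we assume that $\boldsymbol G$ is infinite. Expectations, inner products and norms refer to $L^2(\mu)$.

For $x,z\in U\subseteq W$ define the *disagreement function*
$$D_{x,z,U}(\boldsymbol g):=1[f(x,\boldsymbol g)=U]-1[f(z,\boldsymbol g)=U].$$
Every disagreement function $D$ takes values in $\{-1,0,1\}$, and by Definition 2.5
$$\Bigl|\int D\,d\tilde\mu\Bigr|\le\Phi(\delta)\quad\text{for every $\delta$-perturbation }\tilde\mu.\tag{5}$$

Let $B$ be the set of inconsistent $\boldsymbol g$. Then $\boldsymbol g\in B$ iff some disagreement function is nonzero at $\boldsymbol g$. The mechanism $K$ is the $\mu$-average of the deterministic mechanisms $f(\cdot,\boldsymbol g)$, and those with $\boldsymbol g\notin B$ are partition mechanisms. Hence
$$\eta(K)\le\mu(B).\tag{6}$$

For $h\in L^2(\mu)$ and a finite index set $S$, let $h_S:=E[h\mid G_i,\ i\in S]$. We use the Hoeffding or Efron–Stein decomposition (see O'Donnell, 2014, Section 8.3). It states that there are mutually orthogonal subspaces of $L^2(\mu)$, indexed by the finite index sets $R$, such that the projections $h^R$ of $h$ onto them satisfy
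$$h_S=\sum_{R\subseteq S}h^R.$$
By martingale convergence, $h=\sum_Rh^R$ in $L^2(\mu)$. If $h$ is a finite sum of functions that each depend on at most $k$ coordinates, then $h^R=0$ for $|R|>k$.

Jaeger's proof moves almost all probability onto a suitable cylinder. We can only move a little, and instead average over the direction of the move. This is an application of the standard noise operator (O'Donnell, 2014). Below, $e_a$ denotes the point mass at $a$.

**Lemma A.1** *Every disagreement function $D$ satisfies*
$$\sum_R\delta^{|R|}\|D^R\|^2\le\Phi(\delta)\,\|D\|^2.\tag{7}$$
*Suppose that $D$ is constant on each leaf of a decision tree that reads $N(\boldsymbol g)$ variables on input $\boldsymbol g$. Then, with $\delta^\infty:=0$,*
$$E\bigl[\delta^N\,1[D\ne0]\bigr]\le\Phi(\delta)\,\mu(D\ne0).\tag{8}$$

**Proof:** Fix $m\ge1$, and put $w(S):=\delta^{|S|}(1-\delta)^{m-|S|}$ for $S\subseteq[m]:=\{1,\ldots,m\}$. For $R\subseteq[m]$ we have $\sum_{S\supseteq R}w(S)=\delta^{|R|}$.

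Given $\boldsymbol g$, apply (5) to the perturbation with $q_i=e_{g_i}$ for $i\le m$ and $q_i=\mu_i$ for $i>m$. Expanding the product measure gives
$$\Bigl|\sum_{S\subseteq[m]}w(S)D_S(\boldsymbol g)\Bigr|\le\Phi(\delta).$$
Multiply the sum by $D(\boldsymbol g)$ and integrate. Since $\langle D,D_S\rangle=\|D_S\|^2$ and $|D|=D^2$, we obtain
$$\sum_{S\subseteq[m]}w(S)\|D_S\|^2\le\Phi(\delta)\,E|D|=\Phi(\delta)\|D\|^2=\Phi(\delta)\,\mu(D\ne0).\tag{9}$$
By orthogonality the left side equals $\sum_{R\subseteq[m]}\delta^{|R|}\|D^R\|^2$. Letting $m\to\infty$ proves (7).

For (8), let a leaf $\ell$ have cylinder $C_\ell$, with set of fixed coordinates $I_\ell$. Call $\ell$ *active* if $D\ne0$ on $C_\ell$. If $\ell$ is active and $I_\ell\subseteq S$, then $D_S=D=\pm1$ on $C_\ell$. The cylinders of different leaves are disjoint, so
$$\|D_S\|^2\ge\sum_{\ell\text{ active},\ I_\ell\subseteq S}\mu(C_\ell).$$
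The left side of (9) is therefore at least the sum of $\delta^{|I_\ell|}\mu(C_\ell)$ over the active leaves with $I_\ell\subseteq[m]$. As $m\to\infty$ this increases to the left side of (8). $\square$

The second lemma controls a single intersection of cylinders, however small its probability. This is what makes (2) independent of $n$.

**Lemma A.2** *Let $C,C'$ be intersecting cylinders with sets of fixed coordinates $I,I'$. Let $D$ be a disagreement function with $D\ge0$ on $C$. Then*
$$E[D\mid C\cap C']\le\Phi(\delta)\Bigl(\frac{2-\delta}{\delta}\Bigr)^{|I|}\delta^{-|I'|}.$$

**Proof:** Choose $\boldsymbol g\in C\cap C'$ and put $\nu_i:=(1-\delta)\mu_i+\delta e_{g_i}$. Let $\sigma$ be the product measure with factors $e_{g_i}$ for $i\in I$, $\nu_i$ for $i\in I'\setminus I$, and $\mu_i$ elsewhere. For each $i\in I$ substitute
$$e_{g_i}=\frac1\delta\,\nu_i-\frac{1-\delta}{\delta}\,\mu_i .$$
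This writes $\sigma$ as a linear combination of $\delta$-perturbations, with coefficients whose absolute values sum to $((2-\delta)/\delta)^{|I|}$. By (5),
$$\int D\,d\sigma\le\Phi(\delta)\Bigl(\frac{2-\delta}{\delta}\Bigr)^{|I|}.$$
On the other hand, $\nu_i\ge\delta e_{g_i}$ implies $\sigma\ge\delta^{|I'|}\mu(\cdot\mid C\cap C')$. Both measures are concentrated on $C$, where $D\ge0$. Hence $\int D\,d\sigma\ge\delta^{|I'|}E[D\mid C\cap C']$. $\square$

**Proof of Theorem 4.1:**

**(a)** A *ccar* mechanism is induced by the model in which one variable selects a partition. This model has $\Phi(\delta)=0$ for all $\delta$.

Conversely, suppose a model is not honest. There are only finitely many disagreement functions, so one of them has $\|D\|>0$, and then $D^R\ne0$ for some $R$. By (7),
$$\Phi(\delta)\ge\delta^{|R|}\,\|D^R\|^2/\|D\|^2\quad\text{for all }\delta,$$
so (1) fails. A model satisfying (1) is therefore honest, and its mechanism is *ccar* by (6).

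**(b)** Consider a model for $K$ with an implementation of depth at most $k$. Since $K$ is not *ccar*, (6) yields a disagreement function with $\|D\|>0$. Each function $1[f(x,\cdot)=U]$ is a finite sum of indicators of leaf cylinders, and each of these depends on at most $k$ coordinates. Hence $D^R=0$ for $|R|>k$, and (7) gives $\delta^k\|D\|^2\le\Phi(\delta)\|D\|^2$. Thus $\Phi(\delta)\ge\delta^k$. By Proposition 3.2 the dice sum model attains this bound.

**(c)** For both inequalities we construct a partition $\mathcal W(\boldsymbol g)$ that depends measurably on $\boldsymbol g$. Reporting the block of $x$ in $\mathcal W(\boldsymbol G)$ is a *ccar* mechanism, coupled to $K$ through $\boldsymbol G$. Therefore
$$d(K)\le\max_{x}\ \mu\{\boldsymbol g\mid f(x,\boldsymbol g)\notin\mathcal W(\boldsymbol g)\}.\tag{10}$$

*Proof of (2).* Define $\kappa>0$ by $\epsilon\,((2-\delta)/\delta^2)^\kappa=1/2$. We claim that if $N_x(\boldsymbol g)<\kappa$ and $N_y(\boldsymbol g)<\kappa$, then $U:=f(x,\boldsymbol g)$ and $U':=f(y,\boldsymbol g)$ are equal or disjoint.

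Assume instead that $U\ne U'$ and $z\in U\cap U'$. Let $C$ and $C'$ be the cylinders of the leaves that $\boldsymbol g$ reaches in the trees of $x$ and $y$. Put $D:=D_{x,z,U}$ and $D':=D_{y,z,U'}$. Then $D\ge0$ on $C$, and $D'\ge0$ on $C'$. The state $z$ cannot report both sets, so $D+D'\ge1$ on $C\cap C'$. Apply Lemma A.2 to $D$, and with the two cylinders interchanged to $D'$. This gives the contradiction
$$1\le E[D+D'\mid C\cap C']<2\epsilon\Bigl(\frac{2-\delta}{\delta^2}\Bigr)^\kappa=1 .$$

By the claim, the sets $f(x,\boldsymbol g)$ with $N_x(\boldsymbol g)<\kappa$ can be completed by singletons to a partition $\mathcal W(\boldsymbol g)$. By (10) and Markov's inequality,
$$d(K)\le\max_x\mu(N_x\ge\kappa)\le T/\kappa,$$
which is (2).

*Proof of (3).* Call a nonempty set $U$ *unanimous* at $\boldsymbol g$ if $f(z,\boldsymbol g)=U$ for all $z\in U$. Distinct unanimous sets are disjoint. Complete them by singletons to a partition $\mathcal W(\boldsymbol g)$. Now put $\kappa:=(1-\gamma)\tau$, so that $\epsilon\delta^{-\kappa}=\epsilon^\gamma$. By (7), every disagreement function satisfies
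$$\sum_{|R|<\kappa}\|D^R\|^2\le\epsilon^\gamma\|D\|^2.\tag{11}$$

Fix $x$, and let $h_U$ be the indicator of the event that $N_x<\kappa$ and $f(x,\boldsymbol G)=U$. As in (b), $h_U^R=0$ for $|R|\ge\kappa$. Fix also $z$, and let the following sums range over the sets $U$ containing both $x$ and $z$. We have $\sum_U\|h_U\|^2\le1$ and $\sum_U\|D_{x,z,U}\|^2\le2$. By (11) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mu\bigl(N_x<\kappa,\ z\in f(x,\boldsymbol G),\ f(z,\boldsymbol G)\ne f(x,\boldsymbol G)\bigr)&=\sum_U\langle D_{x,z,U},h_U\rangle\\&\le\epsilon^{\gamma/2}\sum_U\|D_{x,z,U}\|\,\|h_U\|\le\sqrt{2\epsilon^\gamma}.\end{aligned}$$
If $f(x,\boldsymbol G)$ is not unanimous, then either $N_x\ge\kappa$ or the event on the left occurs for some $z$. The probability of this is at most $T/\kappa+n\sqrt{2\epsilon^\gamma}$. Together with (10) this proves (3).

**(d)** For the upper bound use Proposition 3.2 with $k=\lceil\tau\rceil$. Then $\delta^k\le\epsilon$ and $k-1\le\tau$.

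For the lower bound we may assume $\eta(K)>0$ and $n^2\epsilon<1$, since otherwise the left side of (4) is not positive. Consider a blind implementation of finite cost $T=E[N]$, where $N$ is the common value of the $N_x$. Every disagreement function is constant on the leaves of the common tree, so (8) applies to all of them.

Order $W$, and let $D$ range over the functions $D_{x,z,U}$ with $x<z$. Such a function can be nonzero at $\boldsymbol g$ only if $U$ is $f(x,\boldsymbol g)$ or $f(z,\boldsymbol g)$. Consequently
$$1_B\le\sum_D1[D\ne0]\le n^2\,1_B .$$
Summing (8) over $D$ gives $E[\delta^N1_B]\le n^2\epsilon\,\mu(B)$. By (6), $\mu(B)>0$. Jensen's inequality now yields
$$\delta^{E[N\mid B]}\le E[\delta^N\mid B]\le n^2\epsilon .$$
Using (6) once more, we conclude that
$$T\ge\mu(B)\,E[N\mid B]\ge\eta(K)\,\frac{\log(1/(n^2\epsilon))}{\log(1/\delta)},$$
which is the lower bound in (4). $\square$
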